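# How Much Skewing Reveals: The Cost of Exposing Several Relevant Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the full truth table of a non-constant Boolean function, skewing with any orientation and a random weight factor gives gain to some relevant variable. We ask how many orientations are needed, in the same idealized setting and before any split is made, to give gain to $s$ relevant variables. We prove that for constant $s\ge3$, a list of orientations that does this for every $n$-variable target with at least $s$ relevant variables must have size $n^{s-5/2}/\mathrm{polylog}\,n$, even if all weight factors are tried. A list of size $O(n^{s-2})$ suffices. Finally, we show that if the orientations are drawn at random after the target is fixed, then $2^{s-1}+1$ suffice in expectation.

## 1. Introduction

A Boolean function is *difficult* if no variable has gain under the uniform distribution. Skewing (Page & Ray, 2003) helps greedy tree learners with such functions by reweighting the data. It picks an *orientation*, which is a preferred value for each variable, and a single *weight factor* shared by all variables. Rosell, Hellerstein, Ray and Page (2005) proved that, given the truth table of a non-constant function, every orientation gives gain to some relevant variable for all but finitely many weight factors. We say that the orientation *exposes* that variable.

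Their theorem promises one variable from one orientation. The skewing algorithm uses many orientations, 30 in the original version, so one might expect the theorem to extend to many variables. Such an extension is what one would need in order to use skewing to select a set of features. In this paper we determine, nearly exactly, how far the theorem extends.

Let $M(n,s)$ be the length of the shortest list of orientations that, for every target on $n$ variables, exposes $s$ relevant variables, or all of them if there are fewer. The theorem of Rosell et al. says that $M(n,1)=1$. We prove that for every constant $s\ge3$,
$$\Omega\!\left(\frac{n^{s-5/2}}{\ln^{s+1}n}\right)\le M(n,s)\le O(n^{s-2}).$$
The lower bound holds in a strong form. For any shorter list, we construct a difficult function with at least $3n/4$ relevant variables whose gains are *exactly* those of a parity of $s-1$ variables. This holds for every orientation in the list and every weight factor. Yet under the uniform distribution, those $s-1$ variables predict the function hardly better than a coin. The upper bound is attained by a Hamming ball of orientations.

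We also analyze orientations drawn at random, independently of the target. Here $2^{s-1}+1$ draws expose $s$ variables in expected time. For targets with $k$ relevant variables and $3\le s\le k/2+1$, this is optimal within a factor of about $s$.

All our results concern exact gains at a single node. A tree learner can still find further variables by splitting and skewing again.

The closest earlier work is that of Hellerstein et al. (2009). They observed that a given orientation can fail to expose a particular relevant variable, and they proved a sample-size lower bound for skewing a uniform sample. Our bound concerns the number of orientations and holds with complete data. Their positive results, like those of Arpe and Mossel (2008), vary the weight factor in order to find one relevant variable. If instead every variable receives its own random bias, a single distribution gives gain to all relevant variables (Mossel et al., 2003; see Cornacchia et al., 2025, for a quantitative form). Our results thus measure the cost of sharing one weight factor among all the variables.

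## 2. Theoretical Analysis of Fixed Orientations

This section proves the lower bound. After fixing notation, we express gain in terms of integer vectors attached to assignments. We then treat a small case, and finally give the general construction.

### 2.1. Notation and Definitions

Variables and Boolean functions take values in $\{-1,1\}$. We identify a real function on $\{-1,1\}^n$ with its multilinear polynomial, and write $\partial_i$ for the derivative in $x_i$. The parity of a set $S$ of variables is $\chi_S(x)=\prod_{i\in S}x_i$. The indicator function of a set $C$ is $1_C$. Norms and inner products of functions refer to the uniform distribution. Gain means Information Gain.

A *skew* $(\sigma,p)$ consists of an orientation $\sigma\in\{-1,1\}^n$ and a weight factor $p\in(\frac12,1)$. Under the distribution $D_{(\sigma,p)}$ the variables are independent, and $x_i=\sigma_i$ with probability $p$. We put $\rho=2p-1$, so the mean of a function $\varphi$ under $D_{(\sigma,p)}$ is $\varphi(\rho\sigma)$.

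Orientation $\sigma$ *exposes* $x_i$ if $x_i$ has non-zero gain under $D_{(\sigma,p)}$ for some $p$. A set $\Sigma$ of orientations exposes $x_i$ if one of its members does. Then $M(n,s)$ is the least size of a set that exposes at least $\min(s,k)$ variables of every Boolean function on $n$ variables, where $k$ is the function's number of relevant variables.

### 2.2. Characterization of Exposure

Variable $x_i$ has gain iff $\Pr(f=1\mid x_i=1)\ne\Pr(f=1\mid x_i=-1)$ (Rosell et al., 2005, Lemma 2.1). Under $D_{(\sigma,p)}$ the difference of these probabilities is $\partial_if(\rho\sigma)$. Hence $\sigma$ exposes $x_i$ iff $\partial_if(\rho\sigma)$ is a non-zero polynomial in $\rho$. An exposed variable is therefore relevant, and has gain for all but finitely many $p$.

Fix a set $\Sigma$ and a block of $m$ variables. For an assignment $x$ to the block, let $\sigma\cdot x$ be the sum of $\sigma_ix_i$ over the block, and put $x_0=1$. The *profile* $\pi(x)$ is a vector with one coordinate for each triple $(\sigma,t,i)$, where $\sigma\in\Sigma$, $t\in\{-m,-m+2,\dots,m\}$ and $0\le i\le m$. That coordinate is $x_i$ if $\sigma\cdot x=t$, and $0$ otherwise.

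**Lemma 2.1** *Let $\varphi$ be a real function on the block with $\sum_x\varphi(x)\pi(x)=0$. Then $E[x_i\varphi]=0$ under $D_{(\sigma,p)}$, for all $0\le i\le m$, $\sigma\in\Sigma$ and $p\in[\frac12,1)$.*

**Proof.** The probability of $x$ depends only on $\sigma\cdot x$. So $E[x_i\varphi]$ is a linear combination of coordinates of $\sum_x\varphi(x)\pi(x)$. □

A *trade* is a function $\eta$ on the block, with values in $\{-1,0,1\}$, such that $\sum_x\eta(x)\pi(x)=0$. A set of assignments is *dissociated* if it supports no non-zero trade.

Let $h(d)=\lceil3d\log_2(4d)\rceil$. For $h=h(d)$ we have $2h+1<(4d)^3$, and so
$$(2h+1)^d<2^h.\tag{1}$$
Suppose the profiles of the points of a set all vanish outside the same $d$ coordinates. Distinct subsets of a dissociated set have distinct profile sums. By (1), every dissociated subset of the given set therefore has fewer than $h(d)$ points.

### 2.3. Proof Idea

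We start from a parity $\chi_S$ and flip some of its values, obtaining $f=\chi_S-2\Phi$. For $f$ to be Boolean, $\Phi$ must equal $\chi_S$ wherever it is non-zero. For the flips to go unnoticed, their effects must cancel under every skew with orientation in $\Sigma$. When $|S|=2$, the pigeonhole principle is enough.

**Proposition 2.1** *Let $m=\lfloor n/2\rfloor\ge2$. If $(m+1)^{|\Sigma|}<2^m$, then there is a Boolean function with $2m$ relevant variables of which $\Sigma$ exposes only two.*

**Proof.** Take two disjoint blocks of $m$ variables. Block $j$ has assignments $a_j\ne b_j$ with $\sigma\cdot a_j=\sigma\cdot b_j$ for all $\sigma\in\Sigma$. Name them so that some variable $u_j$ is $1$ in $a_j$ and $-1$ in $b_j$. Let $\varphi_j=1_{\{a_j\}}-1_{\{b_j\}}$. Then $f=u_1u_2-2\varphi_1\varphi_2$ is Boolean.

For $\sigma\in\Sigma$, both $\varphi_1$ and $\varphi_2$ vanish at $\rho\sigma$, and hence so does every first partial derivative of their product. Thus exactly $u_1$ and $u_2$ are exposed. Negating any other variable of the blocks at $(a_1,a_2)$ changes $f$, so all $2m$ variables are relevant. □

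For example, when $n\ge480$, no list of 30 orientations guarantees three variables.

For longer lists the pigeonhole principle still produces trades, but it gives no control over their signs. We obtain that control in three steps. First we discard a few assignments, after which the functions orthogonal to all trades form a small space containing no sharply peaked function. Next we find a parity nearly orthogonal to this space. By duality, that parity is uniformly close to a real combination of trades on the remaining assignments. Finally we round the combination to integers, and use a second block of variables to turn integer multiplicities into distinct assignments.

### 2.4. Main Result

The first lemma plays the role that Forster's (2002) transformation, or the outlier removal of Dunagan and Vempala (2004), plays for real vectors. We need a version that works with trades.

**Lemma 2.2** *Let $X_0$ be a set of assignments whose dissociated subsets have at most $L$ points, and let $J$ be a positive integer. There is $X\subseteq X_0$ with $|X_0\setminus X|\le JL$ such that the following holds. Let $V$ be the space of real functions that are supported on $X$ and orthogonal to every trade supported on $X$. Then $\dim V\le L$, and every $\ell\in V$ satisfies*
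$$\max_x|\ell(x)|\le\frac1J\sum_x|\ell(x)|.$$

**Proof.** Call a point $x$ *backed* in a set $Y$ if there are $J$ trades supported on $Y$, each equal to $1$ at $x$, whose supports pairwise meet only in $x$. Starting from $X_0$, repeatedly delete a point that is not backed in the current set. Let $X$ be what remains when no such point exists.

Take the deleted points in reverse order of deletion. We claim that each can be put into one of $J$ bins so that all bins stay dissociated. Suppose $x$ fits in no bin. Then each bin together with $x$ supports a non-zero trade. This trade is non-zero at $x$, and after negation if necessary it equals $1$ there. The bins are disjoint, and all their points were present when $x$ was deleted. So $x$ was backed at that time, a contradiction. Hence at most $JL$ points were deleted.

Let $\ell\in V$ and $x\in X$. Each of the $J$ trades backing $x$ bounds $|\ell(x)|$ by the sum of $|\ell|$ over the rest of its support. Adding these bounds gives the inequality.

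Finally, let $B$ be a maximal dissociated subset of $X$. For each $x\in X\setminus B$, some trade supported on $B\cup\{x\}$ is non-zero at $x$. So every $\ell\in V$ is determined by its values on $B$, and $\dim V\le L$. □

The next lemma combines the standard proof of the level-$r$ inequality with a dimension count. It uses Bonami's hypercontractive inequality: if $g$ has degree at most $r$ and $q\ge2$, then $\|g\|_q\le(q-1)^{r/2}\|g\|_2$ (O'Donnell, 2014, Section 9.5).

**Lemma 2.3** *Let $V$ be a space of real functions on $\{-1,1\}^m$ with $\dim V\le L$, such that $\|\ell\|_\infty\le A\|\ell\|_1$ for all $\ell\in V$. Let $1\le r\le m$ and $q\ge2$. There are a set $S$ of $r$ variables and a function $\psi$ such that $\chi_S-\psi$ is orthogonal to $V$ and*
$$\|\psi\|_\infty\le\delta:=A^{1/q}q^{r/2}\sqrt{L\Big/\tbinom mr}.$$

**Proof.** For $\ell\in V$, let $\ell_r$ be its homogeneous part of degree $r$. By Hölder's inequality and hypercontractivity,
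$$\|\ell_r\|_2^2=\langle\ell,\ell_r\rangle\le\|\ell\|_1^{1-1/q}\|\ell\|_\infty^{1/q}\,\|\ell_r\|_q\le A^{1/q}\|\ell\|_1\,q^{r/2}\|\ell_r\|_2.$$
Thus $\|\ell_r\|_2\le A^{1/q}q^{r/2}\|\ell\|_1$.

Let $P$ be the orthogonal projection onto $\{\ell_r:\ell\in V\}$. The parities are orthonormal, so $\sum_{|S|=r}\|P\chi_S\|_2^2\le L$. Choose $S$ with $\|P\chi_S\|_2^2\le L/\binom mr$. Then for all $\ell\in V$,
$$|\langle\ell,\chi_S\rangle|=|\langle\ell_r,P\chi_S\rangle|\le\delta\|\ell\|_1.$$
By the Hahn–Banach theorem, the functional $\ell\mapsto\langle\ell,\chi_S\rangle$ extends from $V$ to all functions with the same bound. The extension has the form $\langle\cdot,\psi\rangle$ with $\|\psi\|_\infty\le\delta$. □

The last lemma follows the way Erdős and Sárközy (1992) found disjoint sets with equal sums. It uses the sunflower lemma (Erdős & Rado, 1960): among more than $h!(K-1)^h$ distinct sets of size $h$, there are $K$ whose pairwise intersections all coincide.

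**Lemma 2.4** *Suppose profiles have at most $d$ coordinates. Let $h=h(d)$ and $K\ge2$. Every set of at least $2h^2K$ assignments contains $K$ disjoint non-empty subsets with equal sizes and equal profile sums.*

**Proof.** The set has at least $(2hK)^h$ subsets of size $h$. By (1), more than $(hK)^h$ of them share a profile sum. Apply the sunflower lemma to these, and remove the common intersection from each of the $K$ sets obtained. □

We can now give the construction.

**Theorem 2.1** *For every $\epsilon>0$ there is $n_0$ such that the following holds for all $n\ge n_0$ and all integers $r\ge2$. Let $\Sigma$ be a set of orientations with*
$$1\le|\Sigma|\le\frac{1}{n^{3/2}\ln^2n}\left(\frac{n}{100\,r\ln n}\right)^r.\tag{2}$$
*Then there are a set $S$ of $r$ variables and a difficult function $f$ on $\{-1,1\}^n$, with at least $3n/4$ relevant variables, such that:*

1. *For every $\sigma\in\Sigma$, every weight factor $p$ and every $i$, the pairs $(x_i,f)$ and $(x_i,\chi_S)$ have the same distribution under $D_{(\sigma,p)}$. In particular, $\Sigma$ exposes exactly the variables in $S$.*
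2. *Every Boolean function of the variables in $S$ agrees with $f$ on at most a fraction $\frac12+\epsilon$ of all assignments.*

**Proof.** Let $N=|\Sigma|$. Condition (2) implies $r\le n/(100\ln n)$, so $n^r\le e^{n/100}$. It also implies $N\le n^{r-1}$. All asymptotic estimates below are as $n\to\infty$, uniformly in $r$ and $\Sigma$. Split the variables into a block $x$ of size $m=\lfloor n/4\rfloor$ and a block $y$ of size $n-m$.

*Step 1: discarding assignments.* Let $t_0=\sqrt{2rm\ln n}$, and let $X_0$ be the set of $x$ with $|\sigma\cdot x|\le t_0$ for all $\sigma\in\Sigma$. By Hoeffding's inequality, $X_0$ omits at most a fraction $2Nn^{-r}\le2/n$ of the assignments.

The profiles of points of $X_0$ vanish outside a common set of $d\le N(m+1)(2t_0+1)$ coordinates, and $\log d=O(r\ln n)$. So dissociated subsets of $X_0$ have at most $L=h(d)$ points, where
$$L=O\big(N(nr\ln n)^{3/2}\big)=O\!\left(\frac{r^{3/2}}{\sqrt{\ln n}}\left(\frac{n}{100\,r\ln n}\right)^r\right).\tag{3}$$
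In particular, $L\le n^r$ for large $n$.

Apply Lemma 2.2 with $J=\lceil2^m/(nL)\rceil$ to obtain $X$ and $V$. Since $JL\le2^m/n+e^{n/100}$, the set $X$ contains a fraction $1-o(1)$ of the assignments to $x$. Every $\ell\in V$ satisfies
$$\|\ell\|_\infty\le(2^m/J)\|\ell\|_1\le nL\|\ell\|_1\le n^{2r}\|\ell\|_1.$$

*Step 2: choosing the parity.* Apply Lemma 2.3 with $A=n^{2r}$ and $q=2\ln n$ to obtain $S$ and $\psi$. We have $A^{1/q}=e^r$ and $\binom mr\ge(n/(5r))^r$. Hence by (3),
$$\delta^2\le\left(\frac{10e^2r\ln n}{n}\right)^rL=O\!\left(\frac{r^{3/2}(e^2/10)^r}{\sqrt{\ln n}}\right)=o(1).$$
The function $w=\frac12(\chi_S-\psi)1_X$ is supported on $X$ and orthogonal to $V$. By the definition of $V$, it is a real combination $\sum_jc_j\eta_j$ of trades supported on $X$. We may take these trades linearly independent, so there are at most $2^m$ of them.

*Step 3: rounding.* Let $K=4^m$ and $\varphi=\sum_j\lfloor Kc_j\rfloor\eta_j$. Then $\varphi$ is integer-valued and supported on $X$, with
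$$\sum_x\varphi(x)\pi(x)=0\qquad\text{and}\qquad\|\varphi-Kw\|_\infty\le2^m.$$
Put $a(x)=\chi_S(x)\varphi(x)$. Off $X$ we have $a(x)=0$, and on $X$ we have
$$|1-2a(x)/K|\le\delta+2^{1-m}=o(1).\tag{4}$$
So for large $n$, $1\le a(x)\le K$ on $X$. For $1\le k\le K$, let $\varphi_k(x)$ be $\chi_S(x)$ if $a(x)\ge k$, and $0$ otherwise. Then $\sum_k\varphi_k=\varphi$.

*Step 4: the second block.* Profiles on the block $y$ have at most $Nn^2\le n^{r+1}$ coordinates. For large $n$, the number $h=h(n^{r+1})$ is at most $n^{3r}$. Hence
$$2h^2K\le2e^{0.06n}2^{n/2}=o(2^{n-m}).$$
Call a family of $K$ sets as in Lemma 2.4 a *group*. Choose a first group among the assignments with $\prod_jy_j=1$, and fix a point $y^*$ in its first set. The neighbors of $y^*$ have product $-1$, so they are not in this group. Set them aside. From the other unused assignments, extract further groups until fewer than $2h^2K$ remain.

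We obtain pairwise disjoint sets $C_{\gamma,k}$, where $\gamma$ indexes the groups and $1\le k\le K$. They cover a fraction $\theta=1-o(1)$ of the assignments to $y$. Define
$$\Phi(x,y)=\sum_\gamma\sum_{k=1}^K\varphi_k(x)1_{C_{\gamma,k}}(y),\qquad f=\chi_S-2\Phi.$$
At each point $\Phi$ is either $0$ or $\chi_S$, so $f$ is Boolean.

*Step 5: verification.* Fix $\sigma\in\Sigma$ and $p\in[\frac12,1)$. Let $\alpha$ be $1$ or a variable of the first block, and let $\beta$ be $1$ or a variable of the second. Lemma 2.1, applied to $1_{C_{\gamma,k}}-1_{C_{\gamma,1}}$, shows that $E[\beta1_{C_{\gamma,k}}]$ does not depend on $k$. The two blocks are independent, so
$$E[\alpha\beta\Phi]=\sum_\gamma E[\beta1_{C_{\gamma,1}}]\,E[\alpha\varphi]=0,$$
by Lemma 2.1 applied to $\varphi$.

Thus $f$ and $\chi_S$ have the same mean, and so do their products with any one variable. These moments, together with the mean of the variable, determine the joint distribution. This proves (1) of the theorem. The case $p=\frac12$ shows that $f$ is difficult, because $\chi_S$ is.

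For $x\in X$ we have $f(x,y^*)=-\chi_S(x)$, while $f(x,y)=\chi_S(x)$ at every neighbor $y$ of $y^*$. So all $n-m\ge3n/4$ variables of the second block are relevant.

Finally, the sets in a group have equal sizes, so the uniform average of $f(x,y)$ over $y$ is $\chi_S(x)(1-2\theta a(x)/K)$. By (4) this is $o(1)$ uniformly on $X$. Since $X$ has density $1-o(1)$, every Boolean function of $x$ has correlation $o(1)$ with $f$. This proves the second property. □

The first property makes the choice of gain measure immaterial: any score computed from the joint distribution of one variable and the label takes the same values on $f$ as on $\chi_S$.

## 3. Analysis of Neighboring Orientations

We now show that Theorem 2.1 is close to optimal. The idea is to take the variables exposed so far and vary only their preferred values. The first assertion of the next lemma, with $R$ empty, is the theorem of Rosell et al. The second assertion saves a factor of $n$ in our upper bound.

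**Lemma 3.1** *Let $R$ be a set of $r$ variables, and let $f$ be a Boolean function with a relevant variable outside $R$. Fix preferred values $\tau$ for all variables outside $R$. Among the $2^r$ orientations extending $\tau$, at least one exposes a variable outside $R$. If $r\ge2$, at least two do.*

**Proof.** Write $f(u,x)$, where $u$ denotes the variables in $R$. Define
$$G(u,\rho)=f(u,\rho\tau),\qquad H(u,\rho)=\frac{\partial G}{\partial\rho}=\sum_{i\notin R}\tau_i\,\partial_if(u,\rho\tau).$$
If the orientation $(\omega,\tau)$ exposes nothing outside $R$, then $H(\rho\omega,\rho)$ is identically zero.

Suppose at most one extension exposes a variable outside $R$. After negating some variables of $R$, we may assume that no $\omega\ne(-1,\dots,-1)$ does. For $\rho\ne0$, the multilinear function $H(\cdot,\rho)$ then vanishes on all of $\{-\rho,\rho\}^r$ except possibly at $(-\rho,\dots,-\rho)$. Therefore
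$$H(u,\rho)=w(\rho)\prod_{j=1}^r(u_j-\rho),\tag{5}$$
where the polynomial $w$ is the coefficient of $u_1\cdots u_r$ in $H$.

If $w$ were identically zero, then for each Boolean $u$ we would have $G(u,0)=G(u,1)\in\{-1,1\}$. Since $G(u,0)$ is the uniform average of $f(u,\cdot)$, each $f(u,\cdot)$ would be constant, contrary to assumption. So $w$ is non-zero, and by (5) the orientation with $\omega=(-1,\dots,-1)$ exposes a variable outside $R$. This proves the first assertion.

Now let $r\ge2$. We derive a contradiction from (5). Put
$$\lambda(\rho)=\frac{1-\rho}{1+\rho},\qquad v(\rho)=\pm\tfrac12(1+\rho)^2(1-\rho)^{r-2}w(\rho),$$
with the sign chosen so that $v$ is positive just to the right of $-1$. For $j=0,1,2$, let $u^{(j)}$ have its first $2-j$ coordinates equal to $-1$ and the rest equal to $1$. By (5),
$$F_j(t):=\int_{-1}^t\lambda^jv\,d\rho=\pm\tfrac12\big(G(u^{(j)},t)-G(u^{(j)},-1)\big).$$
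On $[-1,1]$ the function $G(u^{(j)},\cdot)$ takes values in $[-1,1]$, and at both endpoints its value is $\pm1$. So $F_j$ does not change sign. It is positive just to the right of $-1$, and hence
$$0\le F_j\le1\ \text{ on }[-1,1],\qquad F_j(1)\in\{0,1\}.$$

As $\rho$ runs from $-1$ to $1$, $\lambda$ decreases from $\infty$ to $0$. Let $F$ be $F_0$ regarded as a function of $\lambda$. It is continuous, takes values in $[0,1]$, and is not identically zero. For $j=1,2$, integration by parts gives
$$F_j(1)=\int_{-1}^1\lambda^jF_0'\,d\rho=\int_0^\infty j\lambda^{j-1}F(\lambda)\,d\lambda.$$
The boundary terms vanish because $\lambda(1)=0$ and $F_0(\rho)=O((1+\rho)^3)$ near $-1$.

Both integrals are positive, so both equal $1$. That is, $\int F=1$ and $\int\lambda F=\frac12$. The function $1_{[0,1]}$ has the same two moments, so
$$\int_0^\infty(\lambda-1)\big(F(\lambda)-1_{[0,1]}(\lambda)\big)\,d\lambda=0.$$
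The integrand is non-negative. Hence $F=1_{[0,1]}$ almost everywhere, which contradicts the continuity of $F$. □

**Theorem 3.1** *Let $s\ge3$, and let $\Sigma$ consist of all orientations within Hamming distance $s-2$ of a fixed orientation. For every Boolean function with $k$ relevant variables, $\Sigma$ exposes at least $\min(s,k)$ variables.*

**Proof.** Let $R$ be the set of exposed variables. Suppose $|R|\le s-1$ and some relevant variable lies outside $R$. Consider the orientations that agree with the center outside $R$. If $|R|\le s-2$, all of them belong to $\Sigma$. If $|R|=s-1\ge2$, all but one do. In both cases Lemma 3.1 gives a member of $\Sigma$ that exposes a variable outside $R$, a contradiction. □

## 4. Analysis of Random Orientations

In Theorem 2.1 the target depends on the list. We now fix the target first, and draw orientations independently and uniformly. The dependence on $n$ disappears, but the worst-case cost remains exponential in $s$.

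**Theorem 4.1** *Let $f$ have $k$ relevant variables, and let $2\le s\le k$. The expected number of random orientations drawn until $s$ variables have been exposed is at most $2^{s-1}+1$. Conversely, if $3\le s\le k/2+1$, there is a difficult function with $k$ relevant variables for which this expectation is at least $2^{s-1}/s$.*

**Proof.** Suppose exactly $r<s$ variables have been exposed. By Lemma 3.1, the next draw exposes a new one with probability at least $2^{-r}$, and at least $2^{1-r}$ if $r\ge2$. The expectation is therefore at most $1+2+\sum_{r=2}^{s-1}2^{r-1}=2^{s-1}+1$.

For the converse, let $r=s-1$ and
$$f(u,x,y)=\prod_{j=1}^ru_j-2\prod_{j=1}^r\frac{u_j-x_j}{2}\prod_{l=1}^{k-2r}\frac{1+y_l}{2}.\tag{6}$$
This is the parity of $u$, negated when $x=-u$ and all $y_l=1$. Since $r\ge2$, all first partial derivatives vanish at the origin, so $f$ is difficult.

Say that $\sigma$ *splits* pair $j$ if it prefers different values for $u_j$ and $x_j$. The factor $u_j-x_j$ vanishes at $\rho\sigma$ unless pair $j$ is split. Hence $x_j$ is exposed iff all other pairs are split, and $y_l$ is exposed iff all pairs are split. In particular, these variables are relevant. So is each $u_j$, since negating it at a point with $x=u$ changes $f$.

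To expose $s$ variables, some draw must split at least $r-1$ pairs. Each draw does so with probability $(r+1)2^{-r}=s/2^{s-1}$. □

The product of differences in (6) is the standard example of a hypercube eigenfunction with minimum support (see Sotnikova & Valyuzhenich, 2021).

## 5. Bounds on the Number of Orientations

We collect the consequences for $M(n,s)$.

**Theorem 5.1**

1. *$\Omega(n/\ln n)\le M(n,3)\le n+1$.*
2. *For constant $s\ge3$, $\ \Omega(n^{s-5/2}/\ln^{s+1}n)\le M(n,s)\le O(n^{s-2})$.*
3. *If $s\to\infty$ and $s\le n^{1-c}$ for a constant $c>0$, then $\ln M(n,s)=(1+o(1))\,s\ln(n/s)$.*

**Proof.** Theorem 3.1 gives $M(n,s)\le\sum_{j\le s-2}\binom nj\le(en/s)^s$, which implies all three upper bounds. The first lower bound is Proposition 2.1.

For the other two, apply Theorem 2.1 with $r=s-1$. It shows that for large $n$, $M(n,s)$ exceeds the right side of (2). For constant $s$, that quantity is $\Omega(n^{s-5/2}/\ln^{s+1}n)$. In the third case its logarithm is at least
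$$(s-1)\big(\ln(n/s)-\ln(100\ln n)\big)-O(\ln n),$$
which is $(1-o(1))\,s\ln(n/s)$ because $\ln(n/s)\ge c\ln n$. □

## 6. Conclusion

We have examined how far the idealized guarantee for skewing extends beyond a single variable. Any one orientation exposes a relevant variable, but a fixed list needs nearly $n$ orientations to guarantee three. For growing $s\le n^{1-c}$, it needs $\binom ns^{1-o(1)}$ to guarantee $s$. Against the shorter lists of Theorem 2.1, a target can present exactly the gains of a small parity whose variables have almost no predictive value. Drawing the orientations independently of the target reduces the expected cost to at most $2^{s-1}+1$.

Some gaps remain. For constant $s\ge4$, our bounds on $M(n,s)$ differ by a factor of $\sqrt n$ times a power of $\ln n$. The $\sqrt n$ is the number of values of $\sigma\cdot x$ retained in Step 1 of the construction, and we expect the upper bound to have the correct exponent. For $s=2$ we have shown only that $M(n,2)\le n+1$. Finally, the function in Theorem 2.1 is not explicit, and we do not know whether targets with small decision trees can behave in the same way.
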